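# The Degrees of Undecidability of Extended RDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended RDF (ERDF) adds two negations and derivation rules to RDF Schema. Analyti, Antoniou, Damásio and Wagner proved, by a reduction from tiling, that reasoning under its stable model semantics is undecidable. We determine the exact degree: for finite ERDF ontologies, satisfiability is $\Sigma^1_2$-complete and entailment is $\Pi^1_2$-complete. We also classify all fragments defined by the quantifier prefixes of rule conditions. Satisfiability is $\Sigma^1_2$-complete if an existential quantifier may precede a universal one, and $\Sigma^1_1$-complete otherwise. For ontologies that assert and derive only instances of user-defined properties and classes, a third level, $\Sigma^0_2$, appears. This classification concerns stable models generated in finitely many steps. If transfinitely many steps are allowed, the full language keeps its degree, but a single universal quantifier suffices to reach it.

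## 1. Introduction

Rule languages for the Semantic Web have to combine the vocabulary of RDF Schema (RDFS) with negation and with closed-world reasoning. *Extended RDF* (ERDF), due to Analyti, Antoniou, Damásio, and Wagner (2008a), does so by attaching derivation rules to an RDF graph with negative triples. The condition of a rule is an arbitrary formula with weak negation $\sim$, strong negation $\neg$, and quantifiers. The intended models, called *stable models*, are generated by repeated application of the rules.

ERDF has no function symbols, but its Herbrand universe is infinite, because it contains the terms rdf:_1, rdf:_2, and so on. Analyti et al. (2008a, Proposition 8.1) used these terms to encode the tiling problem, and concluded that satisfiability and entailment are undecidable. Their reduction makes satisfiability $\Pi^0_1$-hard and entailment $\Sigma^0_1$-hard, which is the level of first-order logic. Later work developed a decidable variant of the semantics and studied restricted ontologies (Analyti et al., 2008b; Analyti, Damásio, & Antoniou, 2015).

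Undecidability does not tell us whether ERDF has a complete calculus, or whether it can be translated into logic programs with function symbols. We show that it has no effective complete calculus and no such computable translation.

To see where the additional power comes from, write $\mathit{Safe}(x)$ for $\mathrm{rdf{:}type}(x,\mathit{Safe})$ and consider the rule
$$\mathit{Safe}(z)\leftarrow \mathit{Safe}(z)\ \vee\ \exists x\,\big({\sim}\mathit{Safe}(x)\wedge\forall y\,(\mathit{dependsOn}(x,y)\supset \mathit{Safe}(y))\big).$$
An ERDF rule is applied only when its condition holds throughout an interval of interpretations. Suppose that this interval fixes *dependsOn* and leaves *Safe* completely open. Then the rule is applied to $z$ exactly when no infinite chain of dependencies starts at $z$. Thus, one rule application tests well-foundedness, and other rules can guess the relation to be tested.

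Our contributions, all for finite ontologies, are the following:

1. We prove that ERDF satisfiability is $\Sigma^1_2$-complete and that ERDF entailment is $\Pi^1_2$-complete. There is even a fixed ontology whose entailed RDF graphs form a $\Pi^1_2$-complete set.

2. We classify all prefix classes of rule conditions. Satisfiability is $\Sigma^1_2$-complete if the prefix $\exists\forall$ is allowed, and $\Sigma^1_1$-complete otherwise. In particular, it is $\Sigma^1_1$-complete for the rule format of the tiling reduction.

3. We give the corresponding classification for *plain* ontologies, which assert and derive only instances of user-defined properties and classes. Here three levels occur: $\Sigma^0_2$, $\Sigma^1_1$, and $\Sigma^1_2$.

4. We show that entailment of ERDF formulas is $\Pi^1_1$-complete for a fixed ontology with total properties and no rules.

5. Items 2 and 3 refer to generating chains of finite length. We also classify the prefix classes for transfinite chains. Items 1 and 4 hold in both settings.

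Section 2 recalls the semantics, and Section 3 states the classification. Sections 4 and 5 present the upper and lower bounds, and Section 6 treats transfinite chains. Earlier work is discussed in Section 7, and Section 8 concludes. Appendix A spells out the conditions on Herbrand interpretations, and Appendix B contains the proofs.

## 2. ERDF Ontologies & Stable Models

This section recalls the definitions of Analyti et al. (2008a), in a notation suited to our proofs.

We omit namespaces, and we shorten *subClassOf*, *subPropertyOf*, and *ContainerMembershipProperty* to $sc$, $sp$, and $\mathit{CMP}$. The URIs of the RDF, RDFS, and ERDF vocabularies are *reserved*, and all others are *user URIs*. We write $d_i$ for rdf:_$(i+1)$ and set $D=\{d_0,d_1,\dots\}$.

An *ERDF triple* has the form $p(s,o)$ or $\neg p(s,o)$, where $p$ is a URI and $s,o$ are URIs, literals, or variables. *ERDF formulas* are built from triples by $\sim,\neg,\wedge,\vee,\supset,\exists,\forall$. A *rule* has a conclusion, which is a triple or *false*, and a condition, which is a formula or *true*. Rules concluding *false* are *constraints*. An *ontology* $O=\langle G,P\rangle$ consists of a set $G$ of triples and a set $P$ of rules. **Throughout, $G$ and $P$ are finite.**

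Let $sk(G)$ result from $G$ by replacing its variables with new user URIs. The universe $U$ of $O$ consists of the reserved URIs and the URIs and literals of $sk(G)$ and $P$. We identify a well-typed XML literal with its value. Note that $U\setminus D$ is finite. The *ground rules* of $O$ are obtained by substituting elements of $U$ for the free variables of its rules.

By a *fact* we mean an expression $p(a,b)$ or $\neg p(a,b)$ with $p,a,b\in U$. We identify a Herbrand interpretation with the set of facts given by its truth and falsity extensions. The ordering of Herbrand interpretations then becomes inclusion. Appendix A lists the conditions that such a set must meet.

Strong negation can be pushed down to the triples. A formula is then evaluated as a first-order formula over $U$, in which $p$ and $\neg p$ are separate relation symbols and $\sim$ is classical negation. Free variables of a query formula are read universally, and those of a query graph existentially. A triple or weakly negated subformula that mentions a term outside $U$ is false, where $F\supset F'$ stands for ${\sim}F\vee F'$. We use $\sim$ for negation in ordinary first-order formulas as well.

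**Definition 2.1 (Active rule).** For Herbrand interpretations $I\subseteq M$, let $[I,M]$ be the set of Herbrand interpretations $J$ with $I\subseteq J\subseteq M$. A ground rule is *active* in $[I,M]$ if its condition holds in every $J\in[I,M]$. We denote the set of conclusions of these rules by $\mathit{Con}(I,M)$. □

Let $\mathit{Min}(X)$ be the set of minimal Herbrand interpretations that include $X$. It is empty if $\mathit{false}\in X$.

**Definition 2.2 (Stable model).** A Herbrand interpretation $M$ is a *stable model* of $O$ if there are $k\in\mathbb N$ and a chain $I_0\subseteq\dots\subseteq I_k=I_{k+1}=M$ such that:

1. $I_0\in\mathit{Min}(sk(G))$, and
2. $I_{j+1}\in\mathit{Min}(I_j\cup\mathit{Con}(I_j,M))$ for all $j\le k$.

The ontology is *satisfiable* if it has a stable model. We write $O\models^{st}F$ if all its stable models satisfy $F$. □

This is Definition 5.1 of Analyti et al. (2008a). That definition speaks of successor ordinals but has no clause for limit stages, so we take $k$ to be finite. Section 6 treats the reading in which $k$ is any ordinal and unions are taken at limits.

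Since $[M,M]=\{M\}$, a stable model satisfies all ground rules. Moreover, the condition of a rule that is active in $[I,M]$ holds in both $I$ and $M$.

## 3. Classification by Quantifier Prefix

We now introduce the syntactic restrictions to be studied and state the main result. Completeness always refers to computable many-one reductions. For the arithmetical and analytical hierarchies, see Rogers (1967).

**Definition 3.1 (Prefix class).** A *prefix class* $\mathcal Q$ is a non-empty set of words over $\{\forall,\exists\}$ that is closed under taking subsequences. A *$\mathcal Q$-ontology* is one in which each condition is *true* or a prenex formula with prefix in $\mathcal Q$. A rule is *simple* if its condition is a conjunction of triples and weakly negated triples. □

Every prefix class is decidable, by Higman's lemma, and admits all simple rules.

**Definition 3.2 (Plain ontology).** A *user triple* is a triple $[\neg]p(s,o)$ with $p$ a user URI, or a triple $[\neg]\mathit{type}(s,c)$ with $c$ a user URI. An ontology is *plain* if all triples of $sk(G)$, and all conclusions in $P$ other than *false*, are user triples. □

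The conditions of a plain ontology, and the queries posed to it, may use the whole reserved vocabulary.

**Theorem 3.1.** *Satisfiability of ERDF ontologies is $\Sigma^1_2$-complete, and entailment is $\Pi^1_2$-complete. For each prefix class $\mathcal Q$, satisfiability is complete for the class shown below, and entailment is complete for the dual class.*

| Prefix class | Plain $\mathcal Q$-ontologies | All $\mathcal Q$-ontologies |
|---|---|---|
| $\exists\exists\notin\mathcal Q$ and $\exists\forall\notin\mathcal Q$ | $\Sigma^0_2$ | $\Sigma^1_1$ |
| $\exists\exists\in\mathcal Q$ and $\exists\forall\notin\mathcal Q$ | $\Sigma^1_1$ | $\Sigma^1_1$ |
| $\exists\forall\in\mathcal Q$ | $\Sigma^1_2$ | $\Sigma^1_2$ |

*Each lower bound holds for a fixed program that has at most one non-simple rule and uses neither strong negation nor the terms TotalClass and TotalProperty. For satisfiability, only a ground RDF graph varies. For entailment, the ontology can be fixed, and only the query, an RDF graph, varies.*

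**Corollary 3.1.**

1. *No computable transformation maps every ERDF ontology to an equisatisfiable one whose conditions have prefixes in $\forall^*\exists^*$, or to an equisatisfiable finite normal logic program with function symbols.*
2. *No calculus with a $\Pi^1_1$ derivability relation is sound and complete for ERDF stable model entailment.*

The first statement excludes an elimination of quantified conditions in the manner of Lloyd and Topor (1984). The second covers effective calculi even when they are extended by an $\omega$-rule.

## 4. Upper Bounds

Definition 2.2 quantifies universally over interpretations in two places: in the minimality requirement and in the notion of an active rule. Herbrand interpretations are the models of a computable set of propositional formulas, so compactness always eliminates the first quantifier. It eliminates the second for conditions with prefix in $\forall^*\exists^*$.

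**Proposition 4.1.** *The set of pairs $(O,F)$ with $O\not\models^{st}F$ is in $\Sigma^1_2$. Its restriction to ontologies whose conditions have prefixes in $\forall^*\exists^*$ is in $\Sigma^1_1$.*

For plain ontologies with at most one existential quantifier per condition, placed last, more is true. The candidates for that quantifier can be examined independently of each other, and activity becomes a first-order property of $I$ and $M$.

**Proposition 4.2.** *For plain ontologies whose conditions have prefixes in $\forall^*\cup\forall^*\exists$, the set of pairs $(O,F)$ with $O\not\models^{st}F$ is in $\Sigma^0_2$.*

These bounds also apply to satisfiability, which is the case $F={\sim}\mathit{type}(\mathit{type},\mathit{Property})$.

## 5. Lower Bounds

Each of our programs has two parts. The first guesses a model of a first-order theory on the domain $D$. The second tests a property of that model which is not first-order.

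### 5.1 Guessing a Structure

Let $\sigma$ be a finite set of unary and binary relation symbols, which we regard as user URIs. In ERDF expressions, a unary atom $R(x)$ stands for the triple $R(x,x)$. The exception is $D(x)$, which stands for $\mathit{type}(x,\mathit{CMP})$. For a tuple $\bar x$, we write $D(\bar x)$ for the conjunction of the $D(x_i)$. Commas in conditions denote conjunction.

**Definition 5.1 (Numerical theory).** Let $\sigma$ contain unary symbols $Z,W,\mathit{In}$ and binary symbols $S,E$. A *numerical theory* is a finite set $\Theta$ of $\sigma$-sentences of the forms

- (N1) $\forall\bar x\,{\sim}(\ell_1\wedge\dots\wedge\ell_m)$, where each $\ell_i$ is an atom, an equality, or the negation of one, and
- (N2) $\forall x\forall y\exists z\,(R(z,x)\wedge R'(z,y))$.

We require that, in every model of $\Theta$, the sets $Z$ and $W$ are singletons and $S$ is the graph of an injective function whose range is disjoint from $Z$. In such a model, $\underline n$ denotes the $n$-th $S$-successor of the element of $Z$. The elements $\underline n$, for $n\in\mathbb N$, are *standard*. □

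**Definition 5.2 (Guessing program).** The program $P_\Theta$ consists of the following simple rules, where $R^c$, $\mathit{Id}$, and $H$ are new user URIs.

1. For each $R\in\sigma$, the rules $R(\bar x)\leftarrow D(\bar x),{\sim}R^c(\bar x)$ and $R^c(\bar x)\leftarrow D(\bar x),{\sim}R(\bar x)$.
2. The rule $\mathit{Id}(x,x)\leftarrow D(x)$.
3. For each sentence (N1), the constraint $\mathit{false}\leftarrow D(\bar x),\ell_1,\dots,\ell_m$, with $\mathit{Id}$ in place of equality.
4. For each sentence (N2), with its own $H$, the rule $H(x,y)\leftarrow D(x),D(y),R(z,x),R'(z,y)$ and the constraint $\mathit{false}\leftarrow D(x),D(y),{\sim}H(x,y)$. □

### 5.2 Testing a Structure

Let $Y$ be a new user URI. We define four tests on models of $\Theta$, each with an associated program.

**Test 1: the element of $W$ is standard.** The program $\Gamma_1$ relies on the finiteness of the chain:
$$Y(x)\leftarrow D(x),Z(x).\qquad Y(y)\leftarrow D(y),Y(x),S(x,y),{\sim}W(x).$$
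$$\mathit{false}\leftarrow W(x),{\sim}Y(x).$$

**Test 2: all elements are standard.** The program $\Gamma_2$ uses the built-in transitivity of $sc$:
$$sc(x,y)\leftarrow D(x),D(y),S(x,y).\qquad \mathit{false}\leftarrow Z(x),D(y),{\sim}sc(x,y).$$

**Test 3: all elements are standard.** The program $\Gamma_3$ achieves the same with user triples as conclusions:
$$Y(z)\leftarrow\exists x\exists y\,\Big(D(z)\wedge\big(Y(z)\vee(D(x)\wedge{\sim}Y(x)\wedge(Z(x)\vee(S(y,x)\wedge Y(y))))\big)\Big).$$
$$\mathit{false}\leftarrow D(z),{\sim}Y(z).$$

**Test 4: there is no infinite $E$-path,** that is, no sequence $a_0,a_1,\dots$ with $E(a_j,a_{j+1})$ for all $j$. The program $\Gamma_4$ is:
$$Y(z)\leftarrow\exists x\forall y\,\Big(D(z)\wedge\big(Y(z)\vee(D(x)\wedge{\sim}Y(x)\wedge(E(x,y)\supset Y(y)))\big)\Big).$$
$$\mathit{false}\leftarrow D(z),{\sim}Y(z).$$

For a Herbrand interpretation $M$, let $\mathfrak A_M$ be the $\sigma$-structure on $D$ given by the positive facts of $M$.

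**Lemma 5.1.** *Let $\Theta$ be a numerical theory, let $G$ be a finite set of $\sigma$-atoms with arguments in $D$, and let $1\le i\le4$. As $M$ ranges over the stable models of $\langle G,P_\Theta\cup\Gamma_i\rangle$, the structures $\mathfrak A_M$ are exactly the models of $\Theta$ on $D$ that satisfy $G$ and pass Test $i$. For $i\ge2$, each of them arises from a chain with $k=2$.*

### 5.3 The Reductions

Put $\mathcal C_1=\Sigma^0_2$, $\mathcal C_2=\mathcal C_3=\Sigma^1_1$, and $\mathcal C_4=\Sigma^1_2$.

**Lemma 5.2.** *For every set $A\subseteq\mathbb N$ in $\mathcal C_i$, there is a numerical theory $\Theta$ such that, for all $n$, we have $n\in A$ iff some countable model of $\Theta$ satisfies $\mathit{In}(\underline n)$ and passes Test $i$.*

The number $n$ can be supplied either in the data or in the query. Consider the RDF graphs
$$G_n=\{Z(d_0),S(d_0,d_1),\dots,S(d_{n-1},d_n),\mathit{In}(d_n)\},$$
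$$G'_n=\{Z(x_0),S(x_0,x_1),\dots,S(x_{n-1},x_n),\mathit{In}^c(x_n)\},$$
where the $x_j$ are blank nodes.

**Proposition 5.1.** *For every set $A\subseteq\mathbb N$ in $\mathcal C_i$, there is a program $P=P_\Theta\cup\Gamma_i$ such that, for all $n$,*
$$n\in A\iff\langle G_n,P\rangle\text{ is satisfiable}\iff\langle\emptyset,P\rangle\not\models^{st}G'_n.$$

Total properties can do the guessing without any rules, and the query can do the checking.

**Proposition 5.2.** *There is a ground RDF graph $G^*$, consisting of declarations of total properties and one $sp$-triple, such that the set of ERDF formulas $F$ with $\langle G^*,\emptyset\rangle\models^{st}F$ is $\Pi^1_1$-complete.*

## 6. Transfinite Chains

This section examines how far the results depend on the length of the chain in Definition 2.2.

**Definition 6.1 (Transfinite stable model).** A *transfinite stable model* is defined as in Definition 2.2, except that $k$ is any ordinal and $I_\lambda=\bigcup_{j<\lambda}I_j$ for every limit ordinal $\lambda\le k$. □

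**Proposition 6.1.** *With respect to transfinite stable models, satisfiability of ERDF ontologies is $\Sigma^1_2$-complete. For a prefix class $\mathcal Q$, satisfiability of $\mathcal Q$-ontologies is $\Sigma^1_2$-complete if $\forall\in\mathcal Q$, and $\Sigma^1_1$-complete otherwise. The same holds for plain $\mathcal Q$-ontologies. In each case entailment is complete for the dual class, and the last paragraph of Theorem 3.1 remains valid.*

Thus, the two readings give the same degree for the full language, and also for the class of all ontologies with simple rules. For ontologies without rules they give the same models, so Proposition 5.2 is unaffected.

## 7. Related Work

The result that we strengthen is Proposition 8.1 of Analyti et al. (2008a). From its proof we take the use of the terms rdf:_$i$ as an infinite domain, the guessing of relations by pairs of rules, and the definition of identity by a rule. Analyti et al. (2008b, 2015) introduce the decidable #$n$-stable model semantics, analyse its complexity, and give complexity results for the original semantics on restricted ontologies. To our knowledge, the degrees of the undecidable cases had not been determined. In Proposition 5.2, likewise, we claim the exact degree and no priority for undecidability alone.

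For normal logic programs with function symbols, the existence of a stable model is $\Sigma^1_1$-complete (Marek, Nerode, & Remmel, 1994; see also Schlipf, 1995, and Cenzer, Marek, & Remmel, 2013). Eiter and Gottlob (1997) show that disjunctive programs with function symbols still express only the $\Pi^1_1$ relations. Full ERDF therefore lies one level above both formalisms. Their lower bounds use a term algebra, which supplies the standard natural numbers. In ERDF, a successor relation has to be guessed and its standardness enforced within finitely many steps.

Evaluation of conditions over an interval comes from the stable generated models of Herre and Wagner (1997). A closely related construction is the ultimate stable semantics of Denecker, Marek, and Truszczyński (2002), for which they prove that model existence is $\Sigma^p_2$-complete on finite propositional programs. That result is the nearest precedent for our $\Sigma^1_2$ bound. Like their reduction, $\Gamma_3$ and $\Gamma_4$ force a set of atoms to be true so that all its subsets are inspected, an idea known from the saturation technique of Eiter and Gottlob (1995). We combine it with the description of a least fixpoint as an intersection of closed sets (Tarski, 1955).

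Transitive closure is a familiar source of $\Sigma^1_1$-hardness (see, e.g., Grädel, Otto, & Rosen, 1999). The program $\Gamma_2$ obtains it from the semantics of RDFS. The reduction of arities by pairing and the use of Robinson arithmetic in Lemma 5.2 are standard.

## 8. Conclusions

For finite ERDF ontologies, satisfiability is $\Sigma^1_2$-complete and entailment is $\Pi^1_2$-complete, whether generating chains are finite or transfinite. With finite chains, the classification separates three causes of hardness. The unbounded length of the chain gives $\Sigma^0_2$. The transitivity of *subClassOf*, or two existential quantifiers, gives $\Sigma^1_1$. The evaluation of one $\exists\forall$ condition over an interval gives $\Sigma^1_2$.

We have not classified the vocabulary restrictions that lie between plain and arbitrary ontologies. By Theorem 3.1, they can affect the degree only in the first row of the table.

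## Appendix A: Herbrand Interpretations as Sets of Facts

Unfolding Definitions 3.2, 3.7, and 4.6 of Analyti et al. (2008a), a set $I$ of facts is a Herbrand interpretation iff it meets the following conditions.

**(H1) Axioms.** $I$ contains:

- the RDF and RDFS axiomatic triples (Hayes, 2004);
- $sc(\mathit{TotalClass},\mathit{Class})$ and $sc(\mathit{TotalProperty},\mathit{Class})$;
- $\mathit{type}(a,\mathit{Resource})$ for all $a\in U$;
- $\mathit{type}(l,\mathit{Literal})$ for each plain literal $l\in U$, $\mathit{type}(l,\mathit{XMLLiteral})$ for each well-typed XML literal $l\in U$, and $\neg\mathit{type}(l,\mathit{Literal})$ for each ill-typed one.

**(H2) Closure.** $I$ is closed under these implications:

1. Each of $p(a,b)$, $\neg p(a,b)$, and $\mathit{type}(p,\mathit{TotalProperty})$ yields $\mathit{type}(p,\mathit{Property})$. Also, $\neg\mathit{type}(a,c)$ yields $\mathit{type}(c,\mathit{Class})$.
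2. Given $p(a,b)$, the fact $\mathit{domain}(p,c)$ yields $\mathit{type}(a,c)$, and $\mathit{range}(p,c)$ yields $\mathit{type}(b,c)$.
3. $\mathit{type}(c,\mathit{Class})$ yields $sc(c,c)$ and $sc(c,\mathit{Resource})$, and $\mathit{type}(p,\mathit{Property})$ yields $sp(p,p)$.
4. $\mathit{type}(c,\mathit{Datatype})$ yields $sc(c,\mathit{Literal})$, and $\mathit{type}(p,\mathit{CMP})$ yields $sp(p,\mathit{member})$.
5. $sc$ and $sp$ are transitive.
6. Given $sc(c,c')$, the fact $\mathit{type}(a,c)$ yields $\mathit{type}(a,c')$, and $\neg\mathit{type}(a,c')$ yields $\neg\mathit{type}(a,c)$.
7. Given $sp(p,q)$, the fact $p(a,b)$ yields $q(a,b)$, and $\neg q(a,b)$ yields $\neg p(a,b)$.

**(H3) Totality.** If $\mathit{type}(c,\mathit{TotalClass})\in I$, then $I$ contains $\mathit{type}(a,c)$ or $\neg\mathit{type}(a,c)$ for each $a$. If $\mathit{type}(p,\mathit{TotalProperty})\in I$, then $I$ contains $p(a,b)$ or $\neg p(a,b)$ for all $a,b$.

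**(H4) Coherence.** $I$ does not contain both $p(a,b)$ and $\neg p(a,b)$.

The remaining typing requirements, for instance that the arguments of $sc$ are classes, follow from the axiomatic triples by (H2).

Let $cl(X)$ be the least superset of $X$ that satisfies (H1) and (H2), and let $B=cl(\emptyset)$. If $cl(X)$ is a Herbrand interpretation, then $\mathit{Min}(X)=\{cl(X)\}$. A *user fact* is a ground user triple over $U$. A *link* is a fact $sc(a,b)$ with $a,b\in D$. We put
$$\mathit{prop}(p)=\{\mathit{type}(p,\mathit{Property}),sp(p,p)\},$$
$$\mathit{cls}(c)=\{\mathit{type}(c,\mathit{Class}),sc(c,c),sc(c,\mathit{Resource})\}.$$

Applying (H2) to the axioms shows that $B$ consists of the facts in (H1) and the following:

- $\mathit{prop}(p)$, where $p\in D$ or $p$ is one of *type, subject, predicate, object, first, rest, value, domain, range, sc, sp, member, seeAlso, isDefinedBy, comment, label*;
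- $\mathit{cls}(c)$, for every other reserved URI $c$ except *nil*;
- $sp(d,\mathit{member})$, for $d\in D$;
- $\mathit{type}(l,\mathit{Literal})$ for well-typed XML literals $l$, and $\neg\mathit{type}(l,\mathit{XMLLiteral})$ for ill-typed ones.

In particular, $B$ is coherent, declares nothing total, and contains no user facts or links. Also, $\mathit{type}(a,\mathit{CMP})\in B$ iff $a\in D$.

## Appendix B: Proofs

We begin with an auxiliary lemma that describes the closures used below.

Let $T$ be the closure of the set of all user facts. For user URIs $p$ and $c$, define $\delta(t)=\mathit{prop}(p)$ if $t$ is $[\neg]p(a,b)$ or $t\in\mathit{prop}(p)$. Define $\delta(t)=\mathit{cls}(c)$ if $t$ is $[\neg]\mathit{type}(a,c)$ or $t\in\mathit{cls}(c)$. For all other facts, let $\delta(t)=\emptyset$. The arguments of the facts in $\delta(t)$ always lie in $U\setminus D$.

**Lemma B.1.**

1. *Let $X$ be a set of user facts and links. Then $cl(X)$ is the union of $B$, of $X$, of the sets $\delta(t)$ for $t\in X$, of the transitive closure of the links in $X$, and of the sets $\mathit{cls}(a)$ for the arguments $a$ of these links. If $X$ is coherent, then $cl(X)$ is a Herbrand interpretation.*
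2. *A set $J$ with $B\subseteq J\subseteq T$ is a Herbrand interpretation iff it is coherent and $\delta(t)\subseteq J$ for all $t\in J$.*
3. *Let $\rho$ be a finite set of user URIs with $S\in\rho$, and let $G^*=\{\mathit{type}(R,\mathit{TotalProperty})\mid R\in\rho\}\cup\{sp(S,sc)\}$. Let $X$ be a set of facts with predicates in $\rho$ whose positive $S$-facts have arguments in $D$. Then*
$$cl(G^*\cup X)=G^*\cup\bigcup_{R\in\rho}\big(\mathit{prop}(R)\cup\mathit{cls}(R)\big)\cup cl\big(X\cup\{sc(a,b)\mid S(a,b)\in X\}\big).$$

**Proof:** All listed facts are derivable, and $\delta(t)\subseteq cl(\{t\})$. To check closure under (H2), we use these properties of $B$:

- No user URI is an argument of an $sc$, $sp$, *domain*, or *range* fact. No element of $D$ is an argument of an $sc$ fact or the object of a *type* fact.
- Each of *type*, $sc$, and $sp$ is $sp$-related only to itself. Their domain and range are, respectively, (*Resource*, *Class*), (*Class*, *Class*), and (*Property*, *Property*).
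- The only proper superclass of *Class* or of *Property* is *Resource*, which has none. Negative facts have the object *Literal* or *XMLLiteral*.

Consequently, a user predicate has no domain or range and is $sp$-related only to itself. A user class has only itself as a subclass, and only itself and *Resource* as superclasses. Consider an instance of (H2) whose premises are facts of $B$, user facts, or members of sets $\delta(t)$. Its conclusion then lies in $B$, is one of its premises, or lies in $\delta(t')$ for one of its premises $t'$. Since (H3) is vacuous here, this proves statement 2, and statement 1 in the absence of links.

Links add only their transitive closure and the sets $\mathit{cls}(a)$. Indeed, no fact $[\neg]\mathit{type}(b,a)$ with $a\in D$ is present, so item 6 of (H2) does not apply to them. This proves statement 1.

In statement 3, a fact $\mathit{type}(R,\mathit{TotalProperty})$ adds only $\mathit{prop}(R)$ and $\mathit{cls}(R)$. The fact $sp(S,sc)$ turns positive $S$-facts into links. It yields no negative fact, because there are no negative $sc$-facts. □

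**Proof of Proposition 4.1.** Regard facts as propositional variables. Conditions (H1)–(H4) form a set $\mathcal H_O$ of finite propositional formulas, computable from $O$. Hence being a Herbrand interpretation is an arithmetical property. By compactness, unsatisfiability of a set of propositional formulas is $\Sigma^0_1$ in any enumeration of that set.

A Herbrand interpretation $J\supseteq X$ belongs to $\mathit{Min}(X)$ iff, for every $t\in J$, the set
$$\mathcal H_O\cup X\cup\{{\sim}s\mid s\notin J\}\cup\{{\sim}t\}$$
is unsatisfiable. So "$J\in\mathit{Min}(X)$" is arithmetical in $J$ and $X$.

Truth of a first-order formula in a structure on $U$ is $\Delta^1_1$, uniformly in the formula. Therefore "$r$ is active in $[I,M]$" is $\Pi^1_1$.

Now $O\not\models^{st}F$ holds iff there are $k$, Herbrand interpretations $I_0\subseteq\dots\subseteq I_k=I_{k+1}=M$, and sets $R_0,\dots,R_k$ of ground rules such that:

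- (a) $I_0\in\mathit{Min}(sk(G))$, and $I_{j+1}\in\mathit{Min}(I_j\cup X_j)$ for $j\le k$, where $X_j$ is the set of conclusions of $R_j$;
- (b) for all $j\le k$ and all $r$, we have $r\in R_j$ iff $r$ is active in $[I_j,M]$;
- (c) $M\not\models F$.

Condition (a) is arithmetical, and (c) is $\Delta^1_1$. The classes $\Sigma^1_1$ and $\Pi^1_1$ are closed under number quantifiers, so (b) is the conjunction of a $\Pi^1_1$ and a $\Sigma^1_1$ condition. The whole statement is thus $\Sigma^1_2$.

Suppose that a ground rule has the condition $\forall\bar y\,\exists\bar x\,\varphi(\bar y,\bar x)$, with $\varphi$ quantifier-free. It is active in $[I,M]$ iff, for every tuple $\bar b$ over $U$, the set
$$\mathcal H_O\cup I\cup\{{\sim}t\mid t\notin M\}\cup\{{\sim}\varphi(\bar b,\bar a)\mid\bar a\text{ a tuple over }U\}\tag{1}$$
is unsatisfiable. This is uniformly $\Pi^0_2$ in $I$ and $M$. If all rules have this form, then (b) is arithmetical and the whole statement is $\Sigma^1_1$. □

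**Proof of Proposition 4.2.** Let $C$ be the finite set consisting of $U\setminus D$ and the members of $D$ that occur in $O$ or $F$.

The predicates occurring in $T$ are the user URIs of $U$ and *type*, $sc$, $sp$, *domain*, *range*. A subset of $T$ is therefore described by finitely many binary relations on $U$, and triples with other predicates are false in it. The explicit descriptions of $B$ and $T$ can be written as quantifier-free formulas using only equality and constants from $C$.

*Step 1: the form of a chain.* Since $O$ is plain, Lemma B.1 and induction show that every chain lies within $T$. The requirements of Definition 2.2 then amount to the following: each $I_j$ is a Herbrand interpretation, no constraint is active in $[I_j,M]$, $I_k=I_{k+1}=M$, and
$$I_0=B\cup\bigcup_{t\in sk(G)}(\{t\}\cup\delta(t)),\qquad I_{j+1}=I_j\cup\bigcup_{t\in\mathit{Con}(I_j,M)}(\{t\}\cup\delta(t)).$$
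By Lemma B.1(2), for fixed $k$ all of this is first-order, provided that activity is.

*Step 2: activity is first-order.* Let $I\subseteq M\subseteq T$ be Herbrand interpretations. Leading universal quantifiers commute with quantification over $[I,M]$, and a missing existential quantifier can be added vacuously. It therefore suffices to express, for quantifier-free $\varphi$ and parameters $\bar a$, the statement
$$\text{some }J\in[I,M]\text{ satisfies }\forall x\,{\sim}\varphi(\bar a,x).\tag{2}$$

Let $K$ consist of $C$ and the entries of $\bar a$. Write $J|K'$ for the set of facts of $J$ with both arguments in $K'$. For $K'\supseteq C$, call $L$ *admissible on $K'$* if $I|K'\subseteq L\subseteq M|K'$ and $\delta(t)\subseteq L$ for all $t\in L$. We claim that (2) is equivalent to:

(3) There is an $L$ admissible on $K$ such that, for every $b\in U$, some $L_b$ admissible on $K\cup\{b\}$ has $L_b|K=L$ and falsifies $\varphi(\bar a,b)$.

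If (2) holds, take $L=J|K$ and $L_b=J|(K\cup\{b\})$. These are admissible because all arguments in the sets $\delta(t)$ lie in $C$.

If (3) holds, let $J=I\cup\bigcup_bL_b$. Then $I\subseteq J\subseteq M$, so $J$ includes $B$ and is coherent. It is closed under $\delta$, and hence $J\in[I,M]$ by Lemma B.1(2). For $b'\ne b$, a fact of $L_{b'}$ with arguments in $K\cup\{b\}$ has both arguments in $K$, and so belongs to $L$. Thus $J|(K\cup\{b\})=L_b$, and $J$ falsifies $\varphi(\bar a,b)$ for every $b$. This proves the claim.

The sets $L$ and $L_b$ are given by truth assignments to finitely many atomic expressions, whose arguments are constants from $C$ or the variables for $\bar a$ and $b$. It is a quantifier-free condition that such an assignment respects the equalities among these arguments, is admissible, and falsifies $\varphi$. Thus (3) is a finite disjunction of universal formulas about $I$, $M$, and $\bar a$, and it can be computed from $\varphi$.

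*Step 3: conclusion.* From $O$, $F$, and $k$ we can now compute a first-order sentence $\chi_k$ with constants from $C$. Its models on $U$, with each constant naming itself, are the chains $I_0,\dots,I_{k+1}$ that generate a stable model falsifying $F$.

Every countably infinite structure with distinct values for the constants is isomorphic to one on $U$ in which each constant names itself. By the Löwenheim–Skolem theorem, a suitable chain therefore exists iff $\chi_k$ is consistent with the axioms stating that the constants are distinct and the domain is infinite. By the completeness theorem, this is a $\Pi^0_1$ property of $(O,F,k)$. Quantifying existentially over $k$ gives $\Sigma^0_2$. □

**Proof of Lemma 5.1.** Call a set *tame* if it consists of positive facts $p(a,b)$ with $a,b\in D$, where $p$ is a user URI or $sc$. Let $X$ be tame. By Lemma B.1(1), $cl(X)$ is a Herbrand interpretation, its user facts are those of $X$, and it satisfies $D(a)$ iff $a\in D$.

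Every variable in a conclusion of our programs is restricted by $D$ in the condition, and the condition of a rule active in $[I_j,M]$ holds in $I_j$. By induction, every generating chain has the form
$$I_j=cl(X_j),\qquad X_0=G,\qquad X_{j+1}=X_j\cup\mathit{Con}(I_j,M),\tag{4}$$
with all $X_j$ tame. Conversely, a sequence (4) of tame sets with $X_{k+1}=X_k$ and $cl(X_k)=M$ is a generating chain.

For a model of $\Theta$ on $D$ and a set $N\subseteq D$, define
$$\Phi_3(N)=\{a\in D\mid Z(a)\text{, or }S(b,a)\text{ for some }b\in N\},$$
$$\Phi_4(N)=\{a\in D\mid\text{every }E\text{-successor of }a\text{ is in }N\}.$$
For $i=3,4$, the model passes Test $i$ iff no proper subset $N$ of $D$ has $\Phi_i(N)\subseteq N$. For $i=3$, this is because the standard elements form the least such closed set. For $i=4$, the elements that start no infinite path form a closed set. Conversely, each element outside a closed set has an $E$-successor outside it, and so starts an infinite path.

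Suppose that $M$ is the closure of a tame set and $\mathfrak A_M\models\Theta$. Let $J\subseteq M$ be a Herbrand interpretation with the same $\sigma$-facts, and put $Y_J=\{a\mid Y(a)\in J\}$. For $i=3,4$, the ground rule concluding $Y(b)$ has a true condition in $J$ iff
$$b\in D\quad\text{and}\quad\big(b\in Y_J\ \text{ or }\ \Phi_i(Y_J)\not\subseteq Y_J\big).\tag{5}$$

*From stable models to structures.* Let $M=cl(X_k)$ be stable. It satisfies all ground rules, and each fact of $X_k\setminus G$ is the conclusion of a rule whose condition holds in $M$. Hence $\mathit{Id}$ is the identity on $D$, each $R^c$ is the complement of $R$ on $D$, and each $H$-fact has a witness $z\in D$. The constraints of $P_\Theta$ now give $\mathfrak A_M\models\Theta$. Clearly $\mathfrak A_M$ satisfies $G$. It remains to verify the test.

Case $i=1$. By induction on $j$, every $a$ with $Y(a)\in X_j$ is standard. By the constraint, the element of $W$ is such an $a$.

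Case $i=2$. Each link in $X_k$ is an $S$-edge. The constraint gives $sc(\underline0,b)\in M$ for all $b\in D$. By Lemma B.1(1), either $b=\underline0$ or there is an $S$-path from $\underline0$ to $b$.

Case $i=3,4$. Let $N\subseteq D$ satisfy $\Phi_i(N)\subseteq N$, and put
$$X'=X_k\setminus\{Y(a)\mid a\notin N\},\qquad J=cl(X').$$
The constraint gives $Y_M=D$, so $Y_J=N$. We show by induction that $X_j\subseteq X'$ for all $j\le k$. This is clear for $j=0$. If $X_j\subseteq X'$, then $J\in[I_j,M]$. By (5), no rule concluding $Y(b)$ with $b\notin N$ is active in this interval, so $X_{j+1}\subseteq X'$. It follows that $X_k=X'$, that is, $N=D$.

*From structures to stable models.* Let $\mathfrak A$ be a model of $\Theta$ on $D$ that satisfies $G$ and passes Test $i$. Let $X$ consist of:

- (a) the atoms $R(\bar a)$ true in $\mathfrak A$, the atoms $R^c(\bar a)$ for which $R(\bar a)$ is false in $\mathfrak A$, and all $\mathit{Id}(a,a)$ with $a\in D$;
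- (b) all $H(a,b)$ with $a,b\in D$, for each symbol $H$;
- (c) for $i=1$, the atoms $Y(\underline0),\dots,Y(\underline m)$, where $W=\{\underline m\}$; for $i=2$, the links $sc(a,b)$ with $S(a,b)$; for $i=3,4$, all $Y(a)$ with $a\in D$.

Let $M=cl(X)$, so that $\mathfrak A_M=\mathfrak A$. No constraint has a true condition in $M$. For $\Gamma_2$, this follows from Lemma B.1(1), which supplies $sc(\underline0,\underline n)$ for all $n\ge0$. Every other ground rule with a true condition in $M$ has its conclusion in $X$. Since $G\subseteq X$, the sequence (4) stays within $X$.

Each fact in (a) is the conclusion of a rule whose condition holds in all Herbrand interpretations included in $M$. So these facts lie in $X_1$. All members of $[I_1,M]$ therefore have the same $\sigma$-facts as $M$, and the facts in (b) lie in $X_2$.

For $i=1$, induction gives $Y(\underline j)\in X_{j+2}$ for $j\le m$, so $X_{m+2}=X$. For $i=2$, the links in (c) lie in $X_2$. For $i=3,4$, let $J\in[I_1,M]$. Since $\mathfrak A$ passes the test, either $Y_J=D$ or $\Phi_i(Y_J)\not\subseteq Y_J$. In both cases (5) holds for every $b\in D$, so $X_2=X$.

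Thus the sequence reaches $X$ and stays there, and $M$ is stable. □

**Proof of Lemma 5.2.** We first find an unrestricted first-order sentence with the required property, and then convert it into a numerical theory.

*Step 1: arithmetic.* Let $\alpha$ be the conjunction of the axioms of Robinson arithmetic, in the language $0,s,+,\cdot$, and the universal closures of
$$Z(x)\leftrightarrow x=0,\quad S(x,y)\leftrightarrow y=s(x),\quad\mathit{In}(x)\leftrightarrow x=c,\quad W(x)\leftrightarrow x=w,$$
where $c,w$ are new constants. We use the following standard properties of its models (Hájek & Pudlák, 1993, Chapter I). The function $s$ is injective, and its range is the set of non-zero elements. The standard elements form a copy of $\mathbb N$. A bounded formula with standard parameters has the same truth value as in $\mathbb N$.

Case $i=1$. Write $A=\{n\mid\mathbb N\models\exists m\forall j\,\beta(n,m,j)\}$ with $\beta$ bounded, and let $\varphi=\alpha\wedge\forall j\,\beta(c,w,j)$. If $n\in A$, an expansion of $\mathbb N$ is a model as required. Conversely, if a model has $c=\underline n$ and $w=\underline m$, then $\beta(n,m,j)$ is true for every $j\in\mathbb N$.

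Case $i=2,3$. There is a first-order formula $\theta$, with an additional unary symbol $X$, such that $n\in A$ iff $(\mathbb N,X)\models\theta(n)$ for some $X\subseteq\mathbb N$. Take $\varphi=\alpha\wedge\theta(c)$. Its models that pass the test are, up to isomorphism, its models that expand $\mathbb N$.

Case $i=4$. By Kleene's normal form (Rogers, 1967, Chapter 16), there is an arithmetical relation $\gamma$ such that
$$n\in A\iff\exists X\subseteq\mathbb N\ \ \forall h\in\mathbb N^{\mathbb N}\ \ \exists m\ \ \gamma(X,n,h{\restriction}m).$$
Let the first-order formula $\eta(n,u,v)$ say, in $(\mathbb N,X)$, that $v$ codes a one-term extension of the sequence coded by $u$, and that no initial segment of this extension satisfies $\gamma(X,n,\cdot)$. Then $n\in A$ iff, for some $X$, the relation $\eta(n,\cdot,\cdot)$ has no infinite path.

Let $\varphi$ state $\alpha$, that two new unary functions $f,g$ are injective with disjoint ranges, and that $E$ is the relation
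$$\{(f(s(u)),f(u))\mid u\text{ arbitrary}\}\ \cup\ \{(g(u),g(v))\mid\eta(c,u,v)\}.$$
If $n\in A$, expand $\mathbb N$ by a suitable $X$, with $c=n$, $w=0$, $f(u)=2u$, and $g(u)=2u+1$. This model passes Test 4.

Conversely, suppose that a model with $c=\underline n$ passes Test 4. A non-standard element would have an infinite sequence of predecessors, giving an infinite $E$-path within the range of $f$. So the model is standard. The second part of $E$ then shows that $\eta(n,\cdot,\cdot)$ has no infinite path, and $n\in A$.

*Step 2: normal form.* Skolemize $\varphi$ to obtain a universal sentence, and represent constants by unary functions that are required to be constant. Add a binary function symbol $\pi$. Replace every other function symbol of arity at least two by a new unary symbol, applied to the nested $\pi$-code of its arguments. Every model of the result yields a model of $\varphi$. Every countably infinite model of $\varphi$ yields a model of the result in which $\pi$ is a bijection.

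Next, unnest all terms by means of universally quantified variables, so that function symbols occur only in equations $z=f(x)$ and $z=\pi(x,y)$. Replace these by $F_f(z,x)$ and by $L_1(z,x)\wedge L_2(z,y)$, respectively, with new binary symbols. Add axioms stating that in each case exactly one such $z$ exists. For bijective $\pi$, the graphs of the two projections serve as $L_1$ and $L_2$.

The uniqueness axioms are universal. The existence axiom for $\pi$ has the form (N2). The one for $F_f$ takes this form when $R'$ is a new, otherwise unconstrained symbol. Conversion to conjunctive normal form turns all universal sentences into sentences (N1).

Let $\Theta$ be the resulting theory. The countable models of $\varphi$ and of $\Theta$ have the same reducts to $\{Z,W,\mathit{In},S,E\}$, and every model of $\Theta$ has the reduct of a model of $\varphi$. Hence $\Theta$ is numerical and has the required property. □

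**Proof of Proposition 5.1.** Take $\Theta$ from Lemma 5.2. Each countable model of $\Theta$ is infinite, and is isomorphic to a model on $D$ in which $\underline j=d_j$ for $j\le n$. A model on $D$ satisfies $G_n$ iff these equalities hold and $\mathit{In}(\underline n)$ is true. The first equivalence now follows from Lemma 5.1.

In a stable model $M$ of $\langle\emptyset,P\rangle$, the set $\mathit{In}^c$ is the complement of $\mathit{In}$ in $D$. So $M\not\models G'_n$ iff $\mathfrak A_M\models\mathit{In}(\underline n)$. Lemma 5.1 with $G=\emptyset$ shows that such an $M$ exists iff $n\in A$. □

**Proof of Theorem 3.1.** If $\exists\forall\notin\mathcal Q$, then $\mathcal Q\subseteq\forall^*\exists^*$. If also $\exists\exists\notin\mathcal Q$, then $\mathcal Q\subseteq\forall^*\cup\forall^*\exists$. The upper bounds thus follow from Propositions 4.1 and 4.2.

For the lower bounds, apply Proposition 5.1 to a $\mathcal C_i$-complete set. In the first row, use $\Gamma_1$ for plain ontologies and $\Gamma_2$ for arbitrary ones. Use $\Gamma_3$ in the second row and $\Gamma_4$ in the third. The ontologies built from $\Gamma_1$, $\Gamma_3$, and $\Gamma_4$ are plain, and all four programs meet the additional restrictions of the theorem. □

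**Proof of Corollary 3.1.** Both target problems in statement 1 are in $\Sigma^1_1$: the first by Proposition 4.1, and the second by Marek et al. (1994). A $\Sigma^1_2$-complete set is not in $\Sigma^1_1$, so no such transformation exists. Statement 2 holds because a $\Pi^1_2$-complete set is not in $\Pi^1_1$. □

**Proof of Proposition 5.2.** Membership follows from Proposition 4.1. For hardness, let $A$ be $\Sigma^1_1$-complete, and take $\Theta$ from Lemma 5.2 with $i=2$. Let $\rho=\sigma\cup\{\mathit{Id}\}$, and let $G^*$ be as in Lemma B.1(3). The stable models of $\langle G^*,\emptyset\rangle$ are the members of $\mathit{Min}(G^*)$.

Let $\psi_n$ be the conjunction of:

- (a) $\forall y\,({\sim}S(c,y)\wedge{\sim}S(y,c))$, for each of the finitely many $c\in U\setminus D$;
- (b) the statement that $\mathit{Id}$ is a congruence of the $\sigma$-structure on $D$;
- (c) the sentences of $\Theta$, relativized to $D$, with $\mathit{Id}$ in place of equality;
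- (d) $\forall x\forall y\,((D(x)\wedge Z(x)\wedge D(y))\supset sc(x,y))$;
- (e) $\exists x_0\dots\exists x_n\,(D(\bar x)\wedge Z(x_0)\wedge S(x_0,x_1)\wedge\dots\wedge S(x_{n-1},x_n)\wedge\mathit{In}(x_n))$.

Call $X$ a *diagram* if it consists of exactly one of $R(a,b)$ and $\neg R(a,b)$ for all $R\in\rho$ and $a,b\in U$, and its positive $S$-facts have arguments in $D$. By Lemma B.1(3), $M_X=cl(G^*\cup X)$ is coherent, has no total classes, and has exactly the members of $\rho$ as total properties. So it is a Herbrand interpretation. It satisfies $D(a)$ iff $a\in D$. Its links are the transitive closure of $S$, together with loops at the endpoints of $S$-edges.

By totality and coherence, every Herbrand interpretation between $G^*$ and $M_X$ includes $X$. Hence $M_X$ is stable. Conversely, a stable model satisfying (a) includes a diagram $X$, and so equals $M_X$ by minimality.

If $M_X\models\psi_n$, then the quotient of $\mathfrak A_{M_X}$ by $\mathit{Id}$ is a countable model of $\Theta$. All its elements are standard by (d), and it satisfies $\mathit{In}(\underline n)$ by (e). Thus $n\in A$.

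If $n\in A$, take a model on $D$ as in Lemma 5.2. Interpret $\mathit{Id}$ as the identity on $D$, and make all remaining $\rho$-facts negative. The resulting diagram $X$ has $M_X\models\psi_n$.

Therefore $n\notin A$ iff $\langle G^*,\emptyset\rangle\models^{st}{\sim}\psi_n$. □

**Proof of Proposition 6.1.** *Upper bounds.* If $I_{j+1}=I_j$, then $\mathit{Con}(I_j,M)\subseteq I_j$, and the chain is constant from $j$ on. We may therefore assume that it increases strictly up to $k$. As there are only countably many facts, $k$ is countable.

Code the chain by a well-ordering of a subset of $\mathbb N$ and by families of sets $I_j$, $R_j$ indexed by that subset. Being a well-ordering is $\Pi^1_1$, and the condition at limits is arithmetical. The other conditions are (a)–(c) in the proof of Proposition 4.1. This gives the bound $\Sigma^1_2$.

Now let all prefixes be in $\exists^*$. We may pad a finite chain with copies of $M$. If a rule is active in $[I_\omega,M]$, then the single set (1), with $I=I_\omega$, is unsatisfiable. A finite unsatisfiable subset uses only finitely many members of $I_\omega$. Hence the rule is active in $[I_j,M]$ for some finite $j$, and its conclusion lies in $I_{j+1}$. So $\mathit{Con}(I_\omega,M)\subseteq I_\omega$.

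It follows that a Herbrand interpretation $M$ is a transfinite stable model iff it is the union of a sequence $(I_j)_{j<\omega}$ satisfying conditions 1 and 2 of Definition 2.2 at every finite stage. These conditions are arithmetical, which gives the bound $\Sigma^1_1$.

*Lower bounds.* Let $\Gamma'_3$ consist of the constraint $\mathit{false}\leftarrow D(z),{\sim}Y(z)$ and the rules
$$Y(x)\leftarrow D(x),Z(x).\qquad Y(x)\leftarrow D(x),S(y,x),Y(y).$$
Let $\Gamma'_4$ consist of the same constraint and the rule
$$Y(x)\leftarrow\forall y\,\big(D(x)\wedge(E(x,y)\supset Y(y))\big).$$
We check that the characterization in Lemma 5.1 holds for $\Gamma'_i$ and transfinite stable models. Description (4) remains valid, with unions at limits, because the implications in (H2) have finitely many premises. In place of (5), some ground rule concluding $Y(b)$ has a true condition in $J$ iff $b\in\Phi_i(Y_J)$.

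In the first direction, the induction showing $X_j\subseteq X'$ goes through as before, since $\Phi_i(N)\subseteq N$. Limit stages are immediate.

In the second direction, take the same $X$ and $M$. For $j\ge1$, the $\sigma$-facts and the extension of $D$ are constant on $[I_j,M]$, and $Y$ occurs only positively in the rules concluding $Y$. Hence $Y_{I_{j+1}}\supseteq\Phi_i(Y_{I_j})$. As the structure passes Test $i$, the set $Y_{I_j}$ grows strictly until it equals $D$. So the chain reaches $M$.

The proof of Proposition 5.1 now gives $\Sigma^1_1$-hardness for plain ontologies with simple rules, and $\Sigma^1_2$-hardness when one rule with prefix $\forall$ is allowed. It also gives the dual bounds for entailment, under the restrictions stated in Theorem 3.1. □
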